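# On Universal Dynamics of Manipulator Models under Classical Scalar-Gain PID

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical PID control with scalar gains $(k_p,k_i,k_d)$ was recently shown to fail for a manipulator model with $n\ge2$ degrees of freedom, whose closed loop can have a periodic orbit. This paper asks what else such a loop can do instead of regulating. For $k_i,k_d>0$, the return map at any periodic orbit has Jacobian at most an explicit constant $J_*<1$. We prove a converse for constant gravity and a Baire-generic inertia matrix with bounds $m_0<m_1$ and derivatives vanishing at infinity. For all gains with $k_i,k_d>0$ and all setpoints, the return maps approximate every diffeomorphism of $\mathbb R^{3n-1}$ whose Jacobian is a constant from an explicit set. This set is all of $(0,J_*]$ when $m_1\ge2m_0$. The loop therefore has infinitely many stable limit cycles and hyperbolic strange attractors. For every locally exponentially stabilizing gain, such attractors capture open sets of step responses started from rest with zero integrator. The models satisfy the standard structural assumptions, but their inertia is not periodic, so they are not revolute arms.

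## 1. Introduction

Proportional-integral-derivative (PID) feedback is the standard way to position a robot, and much is known about when it works. For second-order uncertain systems with bounds on their partial derivatives, there are explicit gain regions (Zhao and Guo, 2017) and, for several classes, exact ones (Zhao, Zhu and Guo, 2026b).

Manipulators lie outside these classes, because Coriolis forces are quadratic in the velocity. For them, PD control with gravity compensation is global (Takegaki and Arimoto, 1981), and linear PID is semiglobal (Alvarez-Ramirez et al., 2000). Global regulation can be recovered by making the integrator nonlinear (Kelly, 1998) or by starting it late (Loría et al., 2000).

Zhao, Zhu and Guo (2026a) recently settled the global question for scalar gains under the standard structural assumptions. With one degree of freedom, suitable gains always exist. For $n\ge2$, they constructed a model that defeats every gain triple. When $k_i,k_d>0$, their witness is a circular motion at the frequency $\sqrt{k_i/k_d}$, where the integral and derivative actions cancel.

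These circles form a null set, they do not pass through a state of rest, and their stability was not examined. The failure might therefore never be observed. This leads to the question studied here: *when PID does not regulate a manipulator, what can it do instead, and can an ordinary step response do it?*

We show that volume contraction is essentially the only restriction. A single model, which may be arbitrarily close to a point mass in a uniform field, approximately reproduces all maps with the appropriate constant Jacobians, for all positive gains at once. Limit cycles and strange attractors occur already with two degrees of freedom, and they are reached from rest. Even almost global regulation is impossible for this model.

Chaos in controlled robots has been observed numerically under periodic references (Lankalapalli and Ghosal, 1996), whereas our reference is constant. The notion of universality is adapted from Bonatti and Díaz (2003) and Turaev (2003, 2015); see Tao (2017) for a different notion concerning potential wells. Approximation by shears comes from Andersén (1990) and, in the symplectic case, from Turaev (2003) and Berger and Turaev (2022). Kazandjian, Pozzoli and Sigalotti (2025) approximate Hamiltonian maps in small time by controlled potentials. Our Lemma 2 is a dissipative counterpart, related to the output feedback problem of Brockett (1999) and proved by the enlargement method of Jurdjevic and Kupka (1981). We also use the circular orbit of Zhao, Zhu and Guo and a corrugation in the manner of Kuiper (1955). The difficulty specific to PID is that only the inertia can be chosen, and it does not depend on the integrator state.

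### Notation

All data are smooth. Convergence of maps means convergence of all derivatives on compact sets. The Jacobian of $f$ is $\det Df$, and $\mathbf e_j$ are the standard basis vectors. For a vector $u$ and a covector $w$, the map $z\mapsto w(z)u$ is written $u\otimes w$. Throughout, $d=3n-1$.

## 2. Problem Formulation

Consider the manipulator
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^n,\tag{1}$$
under the hypotheses used by Zhao, Zhu and Guo (2026a).

**Assumption 1.** There are positive constants $m_0,m_1,L_c,L_g$ such that

- (p1) $m_0I\le M(q)\le m_1I$;
- (p2) $\dot M-2C$ is skew-symmetric;
- (p3) $\|C(q,v)\|\le L_c|v|$;
- (p4) $C(q,v)w=C(q,w)v$;
- (p5) $g=\nabla U$ and $\|\nabla^2U\|\le L_g$.

Conditions (p2) and (p4) say exactly that $C$ is given by the Christoffel symbols of $M$. Thus $M$ and $g$ determine the model. For a constant setpoint $q_d$, the controller is
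$$\tau=k_pe+k_i\xi+k_d\dot e,\qquad \dot\xi=e=q_d-q,\tag{2}$$
with scalar gains. A solution is *regulated* if $e,\dot e\to0$. It is a *step response* if $\dot q(0)=0$ and $\xi(0)=0$. Let $\Phi^t$ denote the closed-loop flow on $\mathbb R^{3n}$.

**Definition 1.** Let $D\subset\mathbb R^d$ be a closed ball. A map $\tilde f:D\to\mathbb R^d$ is a *return map* if there are a smooth function $T:D\to(0,\infty)$ and an embedding $\psi$ into $\mathbb R^{3n}$ of an open ball containing $D\cup\tilde f(D)$, transverse to the flow, such that
$$\Phi^{T(z)}\psi(z)=\psi(\tilde f(z)),\qquad \Phi^t\psi(z)\notin\psi(D)\quad(0<t<T(z)).$$
The loop *reproduces* a diffeomorphism $f$ of $\mathbb R^d$ if, on every closed ball, $f$ is a $C^\infty$ limit of return maps.

**Definition 2.** Let $h$ be a diffeomorphism of a Euclidean space, and let $Q$ be a nonempty bounded open set with $h(\bar Q)\subset Q$. If $\Lambda=\bigcap_{k\ge0}h^k(Q)$ is hyperbolic, we call it a *hyperbolic attractor*. A *copy* of $\Lambda$ is a compact hyperbolic attracting set of the closed loop whose return map to a cross-section is topologically conjugate to $h|_\Lambda$.

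For $0<m_0<m_1$, let $\mathcal M$ be the set of inertia matrices that satisfy (p1) and whose derivatives of every positive order tend to zero at infinity. The seminorms $\|M(0)\|$ and $\sup\|D^kM\|$, $k\ge1$, make $\mathcal M$ completely metrizable. Every $M\in\mathcal M$, with a constant gravity $g\equiv g_0$, satisfies Assumption 1.

For $k_i,k_d>0$, put
$$\omega=\sqrt{k_i/k_d},\qquad T_0=2\pi/\omega,\qquad J(m)=\exp(-nk_dT_0/m),\qquad J_*=J(m_1).$$

## 3. The Main Results

### 3.1 A restriction valid for every manipulator

**Theorem 1.** Let Assumption 1 hold and let $k_i,k_d>0$. Every nonconstant periodic solution of the closed loop has period at least $T_0$, and the product of its Floquet multipliers lies in $(0,J_*]$. Consequently, if the loop reproduces $f$, then $0<\det Df\le J_*$ at every fixed point of $f$ where $I-Df$ is invertible.

### 3.2 Universality for multi-DOF manipulators

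**Theorem 2.** Let $n\ge2$, $0<m_0<m_1$ and $g\equiv g_0$. There is a dense $G_\delta$ set $\mathcal M^*\subset\mathcal M$ with the following property. For every $M\in\mathcal M^*$, every setpoint and all gains with $k_i,k_d>0$, the loop reproduces every diffeomorphism $f$ of $\mathbb R^{3n-1}$ such that
$$\det Df\equiv J(m)^N\quad\text{for some }m\in[m_0,m_1]\text{ and some integer }N\ge1 .\tag{3}$$
The return times can be taken arbitrarily close to $NT_0$, and $|e|$ arbitrarily large along the returning trajectories.

**Remark 1.** If $m_1\ge2m_0$, the intervals $[N/m_1,N/m_0]$ cover $[1/m_1,\infty)$, so the values in (3) fill $(0,J_*]$. The two theorems then match. For $M\in\mathcal M^*$, a diffeomorphism with constant Jacobian and a nondegenerate fixed point is reproduced **if and only if** its Jacobian lies in $(0,J_*]$.

**Remark 2.** The ratio $m_1/m_0$ may be arbitrarily close to one. By Lemma 1, $\mathcal M^*$ contains scalar matrices $\phi(q)I$ with arbitrarily small $L_c$.

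### 3.3 Attractors and step responses

**Theorem 3.** In the setting of Theorem 2, fix $M\in\mathcal M^*$ and any setpoint. Let $\Lambda$ be a hyperbolic attractor of a diffeomorphism of $\mathbb R^{3n-2}$.

1. If $k_i,k_d>0$, the loop has infinitely many copies of $\Lambda$ on which $e$ never vanishes.
2. If also $k_pk_d>m_0k_i$, then infinitely many such copies each attract the step responses from a nonempty open set of positions $q(0)$.
3. If $g_0\ne0$, then for every gain triple in $\mathbb R^3$ the unregulated initial states have positive Lebesgue measure.

**Remark 3.** The linearization at the setpoint has the factors $ms^3+k_ds^2+k_ps+k_i$, where $m$ runs over the eigenvalues of $M(q_d)$. By the Routh–Hurwitz criterion, part 2 covers every locally exponentially stabilizing gain. An attracting fixed point $\Lambda$ gives stable limit cycles. The planar attractor of Plykin (1974), multiplied by a linear contraction, gives strange attractors for every $n\ge2$. Each copy persists under small $C^1$ changes of the closed loop, such as weak viscous friction. We give no lower bound on the size of the basins, and the steps required may be large.

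## 4. Proof of the Main Results

### 4.1 Proof of Theorem 1

Put $x=q-q_d$, $P=M\dot q$ and $H=\frac12P^\top M(q_d+x)^{-1}P$. The closed loop is
$$\dot x=\partial_PH,\qquad \dot P=-\partial_xH-g+k_i\xi-k_px-k_d\dot x,\qquad \dot\xi=-x.\tag{4}$$
The derivative of $H+U+k_p|x|^2/2$ is $k_i\xi^\top\dot x-k_d|\dot x|^2$. Integrating over a period $T$, and using $\dot\xi=-x$, gives
$$k_d\int_0^T|\dot x|^2dt=k_i\int_0^T|x|^2dt,\qquad \int_0^Tx\,dt=0.$$
Since $x\not\equiv0$, Wirtinger's inequality yields $T\ge T_0$.

The divergence of (4) is $-k_d\operatorname{tr}M^{-1}\le-nk_d/m_1$, so Liouville's formula gives the bound on the multipliers. Finally, a nondegenerate fixed point of $f$ persists for nearby return maps. Their Jacobians at these points are products of Floquet multipliers, and the last claim follows in the limit. $\square$

### 4.2 Proof of Theorem 2

*Step 1: Reduction to the design of a scalar inertia.*

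Put $\eta=k_i\xi-g_0$, so that $\dot\eta=-k_ix$. Dividing $(x,P,\eta)$ by $R>0$ preserves the form of (4) and replaces the inertia by $M(q_d+Rx)$.

Let $\mathcal M^*$ be the set in Lemma 1 below, and let $\phi:\mathbb R^n\to[m_0,m_1]$ be smooth. Along some sequence $R\to\infty$, the rescaled loops converge on $\{x\ne0\}$ to the loop with inertia $\phi(x)I$. It therefore suffices to obtain each approximation with some $\phi$, using trajectories that avoid $x=0$ and cross the section transversally. The function $\phi$ may depend on the gains, the target map and the accuracy.

*Step 2: A circular orbit.*

Write $x=(r\cos\theta,r\sin\theta,x_3,\dots,x_n)$ and $y=(r-1,x_3,\dots,x_n)\in\mathbb R^{n-1}$. Let $p$ and $\ell$ be the momenta conjugate to $y$ and $\theta$. Let $b$ be the angular component of $\eta$, and let $a\in\mathbb R^{n-1}$ collect its radial and remaining components. With $\mu=1/\phi$ and $H=\frac\mu2(|p|^2+\ell^2/r^2)$, the loop becomes
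$$\begin{aligned}
\dot y&=\mu p,& \dot\theta&=\mu\ell/r^2,\\
\dot p&=-\nabla_yH+a-k_p(y+\mathbf e_1)-k_d\mu p,& \dot\ell&=-\partial_\theta H+rb-k_d\mu\ell,\\
\dot a&=-k_i(y+\mathbf e_1)+\dot\theta\,b\,\mathbf e_1,& \dot b&=-\dot\theta\,a_1 .
\end{aligned}\tag{5}$$

Fix $m\in(m_0,m_1)$ and a small $\varepsilon>0$, and put
$$\kappa=\frac{2k_p}{m\omega^2},\qquad \gamma=\frac{k_d}m .$$
Choose $\mu_0$ equal to $r^{2-\kappa}/m$ near the circle $y=0$, equal to $1/m$ outside its $\varepsilon$-neighborhood, and with $|1/\mu_0-m|<\varepsilon$ everywhere. For $\mu=\mu_0$, system (5) has the solution
$$y=p=a=0,\qquad \ell=m\omega,\qquad b=k_d\omega,\qquad \theta=\omega t .$$

*Step 3: Magnification around the circle.*

For $W\in C_c^\infty((0,T_0)\times\mathbb R^{n-1})$ and small $\delta>0$, define
$$\frac1{\phi_\delta}=\mu_\delta=\mu_0-\frac{2\delta^2}{m^2\omega^2}\,W\Big(\frac\theta\omega,\frac y\delta\Big).$$
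Again $|\phi_\delta-m|<\varepsilon$, and $\phi_\delta=m$ outside the $\varepsilon$-neighborhood of the circle. Introduce $z\in\mathbb R^d$ by
$$\big(y,\;p,\;a,\;b-k_d\omega,\;\omega(\ell-m\omega)\big)=\delta z,\tag{6}$$
and use $t=\theta/\omega$ as the independent variable.

The right-hand sides of (5) are smooth in $(\delta,\theta,z)$. At $\delta=0$ they all vanish, except that $\dot\theta=\omega$. The function $W$ contributes $\delta\nabla W+O(\delta^2)$ to $\dot p$ and $O(\delta^2)$ elsewhere. Hence the equation for $z$ extends smoothly to $\delta=0$. Calling the components of $z$ again $(y,p,a,\beta,\lambda)$, we obtain the limit
$$\begin{aligned}
\dot y_1&=p_1/m,\\
\dot p_1&=-(\kappa+2)k_py_1-\gamma p_1+a_1+\kappa\lambda+\partial_{y_1}W(t,y),\\
\dot a_1&=-k_i(1+\kappa)y_1+\omega\beta+\gamma\lambda,\\
\dot\beta&=-\omega a_1,\\
\dot\lambda&=k_i(\kappa-1)y_1+\omega\beta-\gamma\lambda,
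\end{aligned}\tag{7}$$
and, for $2\le j\le n-1$,
$$\dot y_j=p_j/m,\qquad \dot p_j=-k_py_j-\gamma p_j+a_j+\partial_{y_j}W(t,y),\qquad \dot a_j=-k_iy_j.\tag{8}$$

Let $\Pi_\delta$ be the map from $\theta=0$ to $\theta=2\pi$ in the coordinates (6). As $\delta\to0$, it converges to the time-$T_0$ map of (7)–(8), and the duration of one turn tends to $T_0$.

*Step 4: Structure of the limit system.*

For $W=0$, the system (7)–(8) is linear, with a matrix $A$ of trace $-n\gamma$. Thus $e^{T_0\operatorname{tr}A}=J(m)$. Each of its $n-1$ blocks has the form
$$\dot y=p/m,\qquad \dot p=-\sigma y-\gamma p+c\zeta,\qquad \dot\zeta=vy+F\zeta,\tag{9}$$
with scalar $y$ and $p$. We need the conditions
$$cv\ne0,\qquad (F,v)\text{ controllable},\qquad (c,F)\text{ observable}.\tag{10}$$

They hold for (8), where $F=0$, $v=-k_i$ and $c=1$. For (7), put $\rho=\gamma/\omega$. Then $F=\omega F_0$ and $v=k_iv_0$, with
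$$F_0=\begin{pmatrix}0&1&\rho\\-1&0&0\\0&1&-\rho\end{pmatrix},\qquad v_0=\begin{pmatrix}-1-\kappa\\0\\\kappa-1\end{pmatrix},\qquad c=(1,0,\kappa).$$
Direct calculation gives
$$cv_0=\kappa^2-2\kappa-1,\qquad \det[v_0,F_0v_0,F_0^2v_0]=-2\Delta,\qquad \det[c;cF_0;cF_0^2]=\Delta,$$
where $\Delta=\kappa(1+\kappa)^2+2\rho^2(\kappa-1)$. For fixed gains, $cv_0$ and $\Delta$ are nonzero polynomials in $1/m$, even when $k_p=0$. So (10) holds for all but finitely many $m$.

*Step 5: Conclusion.*

Let $f$ satisfy (3), and let $D$ be a closed ball. After multiplying $f$ by a constant arbitrarily close to one, we may assume that $m\in(m_0,m_1)$ and that (10) holds.

Lemma 3 gives a diffeomorphism $\hat f$ with Jacobian $J(m)$ such that $\hat f^N=f$ on $D$ and the intermediate images of $D$ avoid $D$. By Lemma 2 and Step 3, we can choose first $W$ and then $\delta$ so that $\Pi_\delta$ is as close to $\hat f$ as desired on a large ball. Since $\dot\theta>0$, the section $\theta=0$ is crossed transversally and only once per turn. Hence $\Pi_\delta^N|_D$ is a return map close to $f$, with return time close to $NT_0$.

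These properties persist for the rescaled loops of Step 1. In the original variables, $|e|$ is close to $R$ in ratio along the returning trajectories, and $R\to\infty$. $\square$

**Lemma 1.** There is a dense $G_\delta$ set $\mathcal M^*\subset\mathcal M$ such that, for every $M\in\mathcal M^*$ and every smooth $\phi:\mathbb R^n\to[m_0,m_1]$, some sequence $R_k\to\infty$ satisfies
$$M(q_d+R_kx)\to\phi(x)I\quad\text{on }\mathbb R^n\setminus\{0\},\text{ for every }q_d.$$
The scalar members of $\mathcal M^*$ are dense among the scalar members of $\mathcal M$.

*Proof.* Take a dense sequence $\phi_j$ among the smooth functions $\mathbb R^n\to[m_0,m_1]$. For $k\ge2$, put $\Omega_k=\{1/k\le|x|\le k\}$. Let $\mathcal O_{jk}$ be the open set of those $M$ for which
$$\|M(R\,\cdot)-\phi_jI\|_{C^k(\Omega_k)}<1/k\quad\text{for some }R>k .$$
To prove that it is dense, take $\chi\in C_c^\infty(\mathbb R^n\setminus\{0\};[0,1])$ equal to one on $\Omega_k$. For $R>k$, the matrix
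$$M_R(q)=M(q)+\chi(q/R)\big(\phi_j(q/R)I-M(q)\big)$$
lies in $\mathcal O_{jk}$. Each term of a derivative of $M_R-M$ contains either a factor $R^{-1}$ or a derivative of $M$ at a distance of order $R$. Hence $M_R\to M$ in $\mathcal M$.

By Baire's theorem, $\mathcal M^*=\bigcap\mathcal O_{jk}$ is dense. A diagonal choice gives $M(R_k\,\cdot)\to\phi I$, and the shift $q_d/R_k$ tends to zero. The same argument works within the scalar matrices. $\square$

**Lemma 2.** Let $A$ be block diagonal on $\mathbb R^d=V_1\oplus\dots\oplus V_{n-1}$, with blocks (9) satisfying (10). Let $\Psi_T^W$ be the time-$T$ map obtained by adding $\partial_{y_j}W(t,y)$ to each $\dot p_j$. For every $T>0$, every diffeomorphism with constant Jacobian $e^{T\operatorname{tr}A}$ is a limit of maps $\Psi_T^W$ with $W\in C_c^\infty((0,T)\times\mathbb R^{n-1})$.

*Proof.* **(a) Maps attainable in zero time.** Let $\mathcal S$ be the closure, in $[0,\infty)\times C^\infty(\mathbb R^d,\mathbb R^d)$, of the pairs $(t,\Psi_t^W)$ with $W\in C_c^\infty((0,t)\times\mathbb R^{n-1})$. Concatenation makes $\mathcal S$ a semigroup in which times add and maps compose.

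Put $\mathcal G=\{G:(0,G)\in\mathcal S\}$. Extending $W$ by zero shows that $e^{TA}G$ is a limit of maps $\Psi_T^W$ whenever $G\in\mathcal G$. So it suffices to show that $\mathcal G$ contains all diffeomorphisms with Jacobian one.

Take $W(s,y)=t^{-1}\chi(s/t)h(y)$, with $\chi\in C_c^\infty(0,1)$ of integral one, and let $t\to0$. This shows that $\mathcal G$ contains the kick
$$p\mapsto p+\nabla h(y),\tag{11}$$
first for compactly supported $h$, and then for all smooth $h$ by closure.

Let $\mathcal L$ be the set of matrices $X$ with $e^{sX}\in\mathcal G$ for all $s\in\mathbb R$. By the Lie–Trotter formulas, $\mathcal L$ is a Lie algebra, and $(t,e^{t(A+X)})\in\mathcal S$ for $X\in\mathcal L$ and $t\ge0$. We claim that
$$X\in\mathcal L,\quad \operatorname{rank}X=1,\quad X^2=0\quad\Longrightarrow\quad[A,X]\in\mathcal L.\tag{12}$$
Indeed, $XAX=\nu X$ for a scalar $\nu$, and therefore
$$e^{-\alpha X}(A+\alpha^2\nu X)e^{\alpha X}=A+\alpha[A,X].$$
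Taking $\alpha=s/t$ gives $(t,e^{tA+s[A,X]})\in\mathcal S$. Letting $t\to0$ proves (12).

**(b) Two dimensions.** Fix a block $V$, and extend operators on it by zero. Let $\mathbf e_y,\mathbf e_p$ and $y^*,p^*$ be its first two coordinate vectors and covectors. Write $E_{py}=\mathbf e_p\otimes y^*$, and similarly for the other indices.

By (11), $E_{py}\in\mathcal L$. With $Y_0=E_{yy}-E_{pp}$, we have $[A,E_{py}]=Y_0/m-\gamma E_{py}$, so $Y_0\in\mathcal L$. Next,
$$me^{-2s}\,e^{sY_0}Ae^{-sY_0}\to E_{yp}\qquad(s\to\infty),$$
so $e^{tE_{yp}}\in\mathcal G$ for $t\ge0$. Then $e^{t(E_{yp}-E_{py})}\in\mathcal G$ for $t\ge0$, and hence for all $t$ by periodicity. Thus $\mathcal L$ contains $\mathfrak{sl}_2$ on the $(y,p)$-plane.

**(c) Three dimensions.** Rank-one nilpotent matrices span $\mathfrak{sl}_2$, so (12) gives $[A,Y_0]\in\mathcal L$. Subtracting its $\mathfrak{sl}_2$ part and taking brackets, we find in $\mathcal L$ the elements
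$$\begin{aligned}
Y_1&=v\otimes y^*+\mathbf e_p\otimes c,\\
Y_2=[Y_1,E_{yp}]&=v\otimes p^*-\mathbf e_y\otimes c,\\
Y_3=[Y_1,Y_2]&=(cv)(E_{yy}+E_{pp})-2v\otimes c,\\
[Y_3,Y_1]&=3(cv)(\mathbf e_p\otimes c-v\otimes y^*).
\end{aligned}$$
Since $cv\ne0$, both $v\otimes y^*$ and $\mathbf e_p\otimes c$ lie in $\mathcal L$. Split $V=S\oplus Z$, where $S=\operatorname{span}(\mathbf e_y,\mathbf e_p,v)$ and $Z$ is the common kernel of $y^*,p^*,c$. These two elements and $E_{yp}$ generate $\mathfrak{sl}(S)$.

**(d) The whole block.** Under the adjoint action of $\mathfrak{sl}(S)\cong\mathfrak{sl}_3$,
$$\mathfrak{gl}(V)=\mathfrak{sl}(S)\oplus(Z\otimes S^*)\oplus(S\otimes Z^*)\oplus\big(\mathbb RI_S\oplus\mathfrak{gl}(Z)\big).$$
The summands are multiples of four nonisomorphic, absolutely irreducible modules. So $\mathcal L\cap\mathfrak{gl}(V)$ splits accordingly, and its second component is $Z_1\otimes S^*$ for a subspace $Z_1\subset Z$.

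Write $A_{SS},A_{ZS},A_{ZZ}$ for the corresponding blocks of $A$. For $X\in\mathfrak{sl}(S)$, the second component of $[A,X]$ is $A_{ZS}X$. By (12), it follows that $A_{ZS}S\subset Z_1$. For $u\in Z_1$ and $w\in S^*$, the second component of $[A,u\otimes w]$ is $A_{ZZ}u\otimes w-u\otimes wA_{SS}$. By (12) again, $A_{ZZ}Z_1\subset Z_1$.

Thus $S\oplus Z_1$ is $A$-invariant, and so it contains every $F^kv$. Controllability gives $Z_1=Z$. The transposed argument, with the covectors $cF^k$, gives $S\otimes Z^*\subset\mathcal L$. Hence $\mathfrak{sl}(V)\subset\mathcal L$.

**(e) All blocks.** For $j\ge2$, the kick with $h=y_1y_j$ gives $E_{p_1y_j}+E_{p_jy_1}\in\mathcal L$. Its two terms lie in $V_1\otimes V_j^*$ and $V_j\otimes V_1^*$. These are irreducible modules of $\mathfrak{sl}(V_1)\oplus\mathfrak{sl}(V_j)$, and they are nonisomorphic because each block has dimension at least three. Both modules therefore lie in $\mathcal L$. It follows that $SL_d(\mathbb R)\subset\mathcal G$.

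**(f) Nonlinear maps.** Conjugating the kicks $p_1\mapsto p_1+h(y_1)$ by $SL_d(\mathbb R)$ puts in $\mathcal G$ every shear $z\mapsto z+h(w(z))u$ with $w(u)=0$.

Let $G$ be a diffeomorphism with Jacobian one, and let $B_s$ be a smooth path in $SL_d(\mathbb R)$ from $I$ to $DG(0)$. Then
$$G_s(z)=sG(0)+B_sDG(0)^{-1}\,\frac{G(sz)-G(0)}s$$
is a smooth volume-preserving isotopy from the identity to $G$. By the Poincaré lemma, its generating vector field has the form
$$\sum_{i<j}\big(\partial_jh_{ij}\,\mathbf e_i-\partial_ih_{ij}\,\mathbf e_j\big),\qquad h_{ij}=h_{ij}(s,z).\tag{13}$$
On a large ball, approximate the $h_{ij}$ by functions that are piecewise constant in $s$ and polynomial in $z$. Every polynomial is a linear combination of powers $w(z)^k$ of linear forms. For such a power, the corresponding term of (13) generates shears. The product formula for flows, which converges with all derivatives on compact sets, then approximates $G$ by compositions of shears. Hence $G\in\mathcal G$. $\square$

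**Lemma 3.** Let $0<J<1$, let $f$ be a diffeomorphism of $\mathbb R^d$ with Jacobian $J^N$, and let $D$ be a closed ball. Some diffeomorphism $\hat f$ with Jacobian $J$ satisfies $\hat f^N=f$ on $D$ and $\hat f^k(D)\cap D=\emptyset$ for $0<k<N$.

*Proof.* Put $\alpha=J^{1/d}$, and cut off the functions $h_{ij}$ in (13) for the map $\alpha^{-N}f$. This gives a volume-preserving diffeomorphism $G$ that equals $\alpha^{-N}f$ on $D$ and is the identity outside a ball $D_1\supset D$ centered at zero.

Put $o_k=kL(\mathbf e_1+\mathbf e_2)$ for $0\le k<N$, and $o_N=0$. For large $L$, the balls $\alpha o_k+D_1$, $0\le k<N$, have disjoint projections to the first axis. Likewise, the balls $o_{k+1}+D_1$ have disjoint projections to the second axis. So a shear along $\mathbf e_2$ followed by a shear along $\mathbf e_1$ gives a map $\Sigma$ that translates each $\alpha o_k+D_1$ onto $o_{k+1}+D_1$.

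Take $\hat f(z)=\Sigma(\alpha G(z))$. Then $\hat f^k(z)=o_k+\alpha^kG(z)$ for $z\in D_1$ and $1\le k\le N$. $\square$

### 4.3 Proof of Theorem 3

We use two standard facts (Shub, 1987, Chapter 8 and Theorem III.7). First, a $C^1$-small perturbation of the map in Definition 2 has a topologically conjugate hyperbolic attractor in the same trapping region. Second, by the center-stable manifold theorem, the solutions converging to an equilibrium with an eigenvalue of positive real part form a null set.

*Step 1: Proof of part 1.*

Let $h$ and $Q_0$ define $\Lambda$, and fix $m\in(m_0,m_1)$ satisfying (10). Choose $N$ so large that $J(m)^N<\frac12\min_{\bar Q_0}|\det Dh|$. The diffeomorphism
$$f(u,s)=\Big(h(u),\ \frac{J(m)^N s}{\det Dh(u)}\Big)$$
of $\mathbb R^d$ satisfies (3). It has the trapping region $Q=Q_0\times(-1,1)$ and the hyperbolic attractor $\Lambda\times\{0\}$. Theorem 2 and the first fact give copies of $\Lambda$ on which $\min|e|$ is arbitrarily large.

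*Step 2: Proof of part 3.*

For $k_i,k_d>0$, use the open basins from part 1, with $\Lambda$ an attracting fixed point.

For other gains, consider a regulated solution. Integrating the equation for $\dot P$ over $[t,t+1]$ gives $\int_t^{t+1}\eta\to0$. Since $\dot\eta\to0$, it follows that $\eta\to0$, as in Lemma 2 of Zhao, Zhu and Guo (2026a). This is impossible if $k_i=0$, because then $\eta\equiv-g_0$.

If $k_i<0$, each cubic in Remark 3 has a positive root. If $k_i>0\ge k_d$, it has a negative root while its roots have nonnegative sum. In both cases some root has positive real part, and the second fact applies.

*Step 3: An entry point into the basin.*

For part 2, choose $m$ in Step 1 so that also $k_p>m\omega^2$. Take $\hat f$ from Lemma 3 for a ball containing $\bar Q$ in its interior. Let $\varrho_0$ be the maximum of $|z|$ on $\bigcup_{0\le k<N}\hat f^k(\bar Q)$.

The volume of $\hat f^{-k}(Q)$ tends to infinity, so some orbit that enters $Q$ contains a point of norm greater than $\varrho_0$. Let $z_*$ be the last such point on that orbit. After conjugating $\hat f$ by a rotation, we may assume that $z_*=(\varrho,0,\dots,0)$ with $\varrho>\varrho_0$.

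Fix $\varrho'\in(\varrho_0,\varrho)$. Choose $W$ by Lemma 2, and a neighborhood $O$ of $z_*$, so that the following holds for all small $\delta$. The map $\Pi_\delta^N$ has in $Q$ an attractor conjugate to $\Lambda$. Every $\Pi_\delta$-orbit from $O\cup\bar Q$ enters $Q$, and all its points after the initial one have norm less than $\varrho'$.

The corresponding trajectories stay within $O(\delta)$ of the unit circle. They also avoid the half-line
$$\Gamma=\{x_1=1+\delta\varrho,\ x_2<0,\ x_3=\dots=x_n=0\}.$$
Indeed, $\Gamma$ is within $O(\delta)$ of the circle only at angles $-O(\sqrt\delta)\le\theta<0$. At those angles the trajectories are completing a turn, so for small $\delta$ they satisfy
$$r\le1+\delta\big(\varrho'+O(\sqrt\delta)\big)<1+\delta\varrho.\tag{14}$$

*Step 4: Guiding a step response to the entry point.*

For a scalar inertia, the loop reads
$$\phi\ddot x+(\nabla\phi^\top\dot x)\dot x-\tfrac12|\dot x|^2\nabla\phi=\eta-k_px-k_d\dot x,\qquad\dot\eta=-k_ix.\tag{15}$$
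Call a motion along an embedded arc *guided* if it satisfies the second equation and the tangential component of the first, with $\phi=\phi_\delta$. This is the motion of a bead on a wire. Lemma 4 below gives a guided motion from rest, with $\eta=0$, that ends on the section $\theta=0$ at a point of $O$.

Let $\mathbf n$ be the residual in the first equation of (15), which is normal to the wire. If we add to $\phi_\delta$ a function $\chi$ that vanishes on the wire and has gradient $2\mathbf n/|\dot x|^2$ there, the guided motion becomes a solution. This prescribed gradient is smooth, because $\mathbf n=0$ near the start and $\dot x\ne0$ afterwards.

Take $\chi$ linear on the normal fibers of the wire, and cut it off at a small distance $\varepsilon'$. Also cut it off along the wire, between the distances $2\varepsilon'$ and $\varepsilon'$ from its end. Then $\chi=O(\varepsilon')$ and $\nabla\chi=O(1)$. The solution follows the wire until the last stretch of length $2\varepsilon'$, where its acceleration stays bounded. Its state on reaching the section thus changes by $O(\varepsilon')$ and remains in $O$.

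For small $\varepsilon'$, the function $\phi=\phi_\delta+\chi$ takes values in $[m_0,m_1]$. By Lemma 4 and (14), the support of $\chi$ misses the trajectories of Step 3. Hence the attractor survives, and a solution from rest enters its trapping region in finite time without meeting $x=0$.

Both properties persist for the rescaled loops given by Lemma 1. There, $\xi(0)=0$ corresponds to $\eta(0)=-g_0/R\to0$. Since basins are open, part 2 follows. $\square$

**Lemma 4.** Let $k_p>m\omega^2$, and fix $W$ and $\varrho>0$. Let $\varepsilon$, and then $\delta$, be small enough. Then there are guided motions on smooth embedded wires in the $(x_1,x_2)$-plane with the following properties.

- They start with $\dot x=\eta=0$, solve (15) near the start, and have $\dot x\ne0$ at positive times.
- They end on $\theta=0$, with $z$ arbitrarily close to $z_*=(\varrho,0,\dots,0)$.
- Each wire ends with a segment of $\bar\Gamma$, and the rest of it lies in $\{|x|>1+\varepsilon\}$.

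*Proof.* The wire consists of a radial segment, a corrugated three-quarter circle, and a straight segment.

**(a) The straight segment.** Follow the guided motion on $\bar\Gamma$ backward from $z_*$. Consider first the limit $\varepsilon=\delta=0$. The mass is then $m$, and the final state is $x=\mathbf e_1$, $\dot x=\omega\mathbf e_2$, $\eta=k_d\omega\mathbf e_2$. Put $h(s)=-x_2(-s)$ and $u=h''+\omega^2h$. Then
$$mu'=k_du-(k_p-m\omega^2)h',\qquad h(0)=u(0)=0,\qquad h'(0)=\omega.$$
So $u<0$ for $s>0$, up to and including the first zero $s_1$ of $h'$. Variation of constants in $h''+\omega^2h=u$ gives
$$s_1<\frac\pi{2\omega},\qquad 0<h(s)<\sin\omega s\ \text{ on }(0,s_1],\qquad h''(s_1)<0 .$$
At this turning point, $\eta_1=k_is_1>0$ and $\eta_2=k_d\omega-k_i\int_0^{s_1}h>0$. Hence its radius $r_1$ exceeds one, the angular component of $\eta$ is positive, and the forward acceleration is positive.

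These strict properties persist for small $\varepsilon$ and $\delta$. Indeed, in the one-dimensional coordinate $\sqrt{\phi_\delta}\,\dot x_2$ used by Zhao, Zhu and Guo, the equation is
$$\tfrac{d}{dt}\big(\sqrt{\phi_\delta}\,\dot x_2\big)=(\eta_2-k_px_2-k_d\dot x_2)/\sqrt{\phi_\delta},$$
which involves no derivative of $\phi_\delta$. Fix $\varepsilon$ and $\delta$ with $r_1>1+2\varepsilon$. Let $a_*$ and $b_*>0$ be the radial and angular components of $\eta$ at the turning point. It now suffices to reach that point with nearly this value of $\eta$ and a small positive speed.

**(b) The radial segment.** Release a mass $m$ from rest with $\eta=0$. Since $k_p>0$, it moves radially inward for a short time. By scaling and rotating, make it arrive at radius $r_1$, at an angle $3\pi/2$ clockwise from the turning point. Its kinetic energy is then some $E_0>0$, and $\eta$ is radial with component $a_0<0$.

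**(c) An averaged motion on the circle.** Let $\vartheta\in[0,3\pi/2]$ be the angle along the counterclockwise arc between these two points. Choose a smooth function $B_0$, positive on $(0,3\pi/2]$, with
$$B_0(0)=0,\quad B_0'(0)=-a_0,\quad B_0(3\pi/2)=b_*,\quad B_0'(3\pi/2)=-a_*.$$
For large $L$, put $B=B_0+L(1-\cos\frac43\vartheta)$. It has the same boundary data, and
$$B''+B=L\big(1+\tfrac79\cos\tfrac43\vartheta\big)+O(1).$$
Move along the arc with $\dot\vartheta=k_ir_1/(B''+B)$, which lies between two positive multiples of $1/L$. The vector $\eta$ with radial component $-B'$ and angular component $B$ then solves $\dot\eta=-k_ix$ and has the required end values. Define $E$ by
$$\dot E=r_1\dot\vartheta B-2\gamma E,\qquad E(0)=E_0 .$$

Below, $c_1,c_2,c_3$ are positive constants independent of $L$. Since $B\ge c_1\vartheta$, the forcing term is at least $c_2t/L^2$. Hence
$$L^2E(t)\ge L^2E_0e^{-2\gamma t}+c_2\int_0^te^{-2\gamma(t-s)}s\,ds ,$$
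and the infimum over $t$ tends to infinity with $L$. So for large $L$ the speed $w=\sqrt{2E/m}$ exceeds $r_1\dot\vartheta$ throughout.

The final time $T_L$ is of order $L$, and $B\le c_3(1+(T_L-t)^2)$. Therefore $0<E(T_L)=O(1/L)$. Fix $L$ so large that the final speed is as small as (a) requires.

**(d) Corrugation.** Since $w/\dot\vartheta>r_1$, there is a smooth $\alpha(\vartheta)>0$ with
$$\frac1{2\pi}\int_0^{2\pi}\sqrt{r_1^2+\alpha(\vartheta)^2\cos^2s}\,ds=w/\dot\vartheta .$$
For even $k$, let $X_k(\vartheta)$ be the curve with polar radius $r_1+k^{-1}\alpha(\vartheta)\sin k\vartheta$. It has the same endpoints as the arc, and for large $k$ it lies where $\phi_\delta=m$. A guided motion on it, with kinetic energy $E_k>0$, satisfies
$$\frac{d\eta_k}{d\vartheta}=-\frac{k_iX_k|X_k'|}{\sqrt{2E_k/m}},\qquad
\frac{dE_k}{d\vartheta}=(\eta_k-k_pX_k)^\top X_k'-k_d\sqrt{2E_k/m}\,|X_k'| .$$

These equations are linear in the bounded coefficients $X_k'$ and $|X_k'|$. The coefficients converge weakly to the tangent vector of the arc and to $w/\dot\vartheta$, while $X_k$ converges uniformly. The pair $(\eta,E)$ from (c) solves the limit equations, and $\min E>0$. By Gronwall's inequality, the solutions $(\eta_k,E_k)$ with the same initial data exist on the whole interval for large $k$ and converge to it uniformly.

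The last two pieces form a polar graph over an angle less than $2\pi$, so the whole wire is embedded. The speed is positive at its two corners. Rounding them over a sufficiently short length therefore changes the final state arbitrarily little. $\square$

## 5. Conclusion

With two or more degrees of freedom, the standard structural assumptions make a scalar-gain PID loop with $k_i,k_d>0$ contract volume, but they say little else about its motion far from the setpoint. For constant gravity and a generic inertia in $\mathcal M$, all maps with the constant Jacobians (3) are reproduced, and this range is exact when $m_1\ge2m_0$. The resulting attractors are robust, and every locally exponentially stabilizing gain leads some step responses into them. Whether revolute arms, whose inertia is periodic, can be universal in this sense is not decided here. Neither is the corresponding question for arbitrary matrix gains.

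## References

- Alvarez-Ramirez, J., Cervantes, I., Kelly, R. (2000). PID regulation of robot manipulators: stability and performance. *Systems Control Lett.* 41.
- Andersén, E. (1990). Volume-preserving automorphisms of $\mathbb C^n$. *Complex Variables* 14.
- Berger, P., Turaev, D. (2022). Generators of groups of Hamiltonian maps. arXiv:2210.14710.
- Bonatti, C., Díaz, L. J. (2003). On maximal transitive sets of generic diffeomorphisms. *Publ. Math. IHÉS* 96.
- Brockett, R. (1999). A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer.
- Jurdjevic, V., Kupka, I. (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier* 31.
- Kazandjian, B., Pozzoli, E., Sigalotti, M. (2025). Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.
- Kelly, R. (1998). Global positioning of robot manipulators via PD control plus a class of nonlinear integral actions. *IEEE Trans. Automat. Control* 43.
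- Kuiper, N. H. (1955). On $C^1$-isometric imbeddings. *Indag. Math.* 17.
- Lankalapalli, S., Ghosal, A. (1996). Possible chaotic motions in a feedback controlled 2R robot. *Proc. IEEE ICRA*.
- Loría, A., Lefeber, E., Nijmeijer, H. (2000). Global asymptotic stability of robot manipulators with linear PID and PI²D control. *Stability and Control: Theory and Applications* 3.
- Plykin, R. V. (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Mat. Sb.* 94.
- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Takegaki, M., Arimoto, S. (1981). A new feedback method for dynamic control of manipulators. *J. Dyn. Syst. Meas. Control* 103.
- Tao, T. (2017). On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.* 14.
- Turaev, D. (2003). Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16.
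- Turaev, D. (2015). Maps close to identity and universal maps in the Newhouse domain. *Comm. Math. Phys.* 335.
- Zhao, C., Guo, L. (2017). PID controller design for second order nonlinear uncertain systems. *Sci. China Inf. Sci.* 60.
- Zhao, C., Zhu, J., Guo, L. (2026a). On global regulatability of robot manipulators by classical PID. arXiv:2609.01207.
- Zhao, C., Zhu, J., Guo, L. (2026b). Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703.
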